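# Noiseless Quantization of Band-Limited Gaussian Signals

Claude

*Autonomous unpublished manuscript*

**Abstract**—A quantizer that is read much faster than the Nyquist rate reports, in effect, the instants at which the signal crosses its thresholds. These instants are known to determine a band-limited signal when their rate exceeds twice the highest frequency, and Logan gave conditions under which zero crossings suffice for a band narrower than an octave. Here the exact condition is found for every zero-mean stationary Gaussian signal with a band-limited spectral density and every partition of the voltage axis into finitely many intervals. The least mean-square noise tends to zero with the sampling interval if and only if the mean crossing rate is at least the measure of the set of frequencies, positive and negative, on which the density is positive. This set need not be a union of intervals, and the case of equality is included. The exact condition is also found for a finite bank of filters whose output samples are linearly independent. Flat bandpass Gaussian noise is determined by its signs precisely when the ratio of its band edges is at most $(7+\sqrt{33})/4$, about 1.67 octaves. Flat low-pass Gaussian noise requires three intervals.

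## I. INTRODUCTION

Pulse-code modulation makes a signal discrete in time and in voltage. Lloyd [1] samples at the Nyquist rate, where the first step loses nothing, and studies the partition into $\nu$ sets that makes the second step lose least. For a Gaussian signal some noise remains at every finite $\nu$.

Suppose now that $\nu$ stays fixed, that the samples are taken ever more closely, and that the receiver uses all the labels together. In the limit it knows the entire quantized waveform. Each threshold crossing supplies one linear equation for the signal. Let $R$ be the mean number of crossings per second, given by Rice's formula [2]. A signal whose spectrum occupies a set of measure $B$ has $B$ degrees of freedom per second, so it is natural to compare $R$ with $B$. Heuristic counts of this kind go back to Good [3]. Marr, Ullman, and Poggio [4] used one to suggest that zero crossings should suffice for Gaussian bandpass signals up to about 1.67 octaves.

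Two sufficient conditions are classical. If the frequencies are at most $W$ and $R>2W$, the difference of two signals with the same crossings has too many zeros for an entire function of its type. Crossing densities of at least this size underlie implicit sampling and the analysis of oversampled conversion [5]–[7]. A Gaussian signal and a single fixed threshold never reach them. The other condition is Logan's [8]. Among bandpass signals narrower than an octave that share no zeros with their Hilbert transforms, other than real simple ones, the zero crossings determine the signal up to a factor.

For general spectra, density does not decide uniqueness. Landau [9] proved that stable sampling requires density $B$, but much sparser sets can be sets of uniqueness [10]. In the other direction, the zeros of a narrow-band signal are much denser than $B$. Our problem has two further difficulties: the sampling instants depend on the signal, and the labels supply inequalities between the crossings.

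We show that for Gaussian signals with a band-limited spectral density the count is nevertheless exact. Recovery is meant with probability one, by a receiver that knows the spectrum and the thresholds. No rate of convergence in the sampling interval is claimed.

## II. QUANTIZATION

Throughout, $s(t)$ is a real stationary Gaussian process with mean zero and

$$E\{s(t)s(0)\}=\int_{-W}^{W}e^{2\pi i\lambda t}w(\lambda)\,d\lambda. \tag{1}$$

The density $w$ is even, nonnegative, integrable, and zero outside $[-W,W]$. Put

$$S=\int w>0,\qquad \Omega=\{\lambda:w(\lambda)>0\},\qquad B=|\Omega|.$$

Thresholds $x_1<\dots<x_{\nu-1}$, with $\nu\ge2$, divide the voltage axis into $\nu$ intervals. The *label* at time $t$ names the interval containing $s(t)$. A *crossing* is an instant at which $s$ equals a threshold. The mean crossing rate is

$$R=2\Big(\frac1S\int\lambda^2w(\lambda)\,d\lambda\Big)^{1/2}\sum_{\alpha=1}^{\nu-1}e^{-x_\alpha^2/2S}. \tag{2}$$

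We treat at the same time a bank of $m$ channels. Channel $a$ passes $s$ through a filter with bounded measurable transfer function $H_a$, where $H_a(-\lambda)=\overline{H_a(\lambda)}$. Its output $s_a$ is quantized with its own finite set of thresholds. Its crossing rate $R_a$ is given by (2) for the density $|H_a|^2w$. We assume that

$$\text{the variables } s_a(t),\text{ for distinct pairs }(a,t),\text{ are linearly independent.} \tag{3}$$

The plain quantizer is the case $m=1$, $H_1=1$. There (3) is automatic, because a nontrivial finite sum of exponentials has only isolated zeros.

Call a pair $p=(a,t)$ a *site*, and write $p+u=(a,t+u)$ and $s(p)=s_a(t)$. Crossings are now sites. For a band-limited $h\in L^2(\mathbb R)$ write similarly

$$h(p)=\int H_a(\lambda)\hat h(\lambda)e^{2\pi i\lambda t}\,d\lambda. \tag{4}$$

Derivatives are taken in $t$. With probability one the outputs are entire functions and $s'(p)\ne0$ at every crossing. The process is ergodic (Appendix A).

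For a set $A$ of channels, let $\Omega_A$ be the set of frequencies in $\Omega$ at which $H_a=0$ for all $a\notin A$. Put $R_A=\sum_{a\in A}R_a$. The *shortfall* of the bank is

$$\Delta=\max_A\,\big(|\Omega_A|-R_A\big). \tag{5}$$

The empty set is allowed, so $\Delta\ge0$. For the plain quantizer $\Delta=\max(B-R,0)$.

## III. NOISE POWER

The best receiver takes the center of mass of the signals having the observed labels. Given the labels at all times, its noise power is

$$N=E\big\{\big(s(0)-E\{s(0)\mid\text{all labels}\}\big)^2\big\}. \tag{6}$$

By stationarity and continuity, $N=0$ means that the whole signal is, with probability one, a measurable function of its labels.

Let $N(\tau)$ be the least time-averaged noise power when the labels are read only at multiples of $\tau$. Then $N(\tau)\ge N$, and $N(\tau)\to N$ as $\tau\to0$. Indeed, some function of the labels at finitely many times $u_1,\dots,u_k$ estimates $s(0)$ with noise as near $N$ as we please. To estimate $s(t)$, apply this bounded function to the labels at the sampling instants nearest to the $t+u_j$. The probability that this changes any of its arguments tends to zero uniformly in $t$.

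**Theorem 1.** *For a Gaussian signal (1) and a quantizer with finitely many intervals, $N=0$ if and only if $R\ge B$.*

This is a special case of the following.

**Theorem 2.** *For a Gaussian signal (1) and a finite bank satisfying (3), $N=0$ if and only if $R_A\ge|\Omega_A|$ for every set $A$ of channels. Whether or not this holds,*

$$N\le\sup\Big\{\int_Uw(\lambda)\,d\lambda:\ |U|\le\Delta\Big\}. \tag{7}$$

Section IV compares $N$ with the error of linear interpolation at fixed instants. Sections V–VII evaluate that error and prove (7). Section VIII proves that $N>0$ when $\Delta>0$.

## IV. THE BEST RECEIVER

Fix a bounded open time interval $J$. The *record* $Y$ lists the crossings in $J$, channel by channel in time order, together with the labels on the subintervals they cut out. It carries the same information as the labels in $J$.

A possible record $y$ consists of a discrete *type*, namely the sequence of labels in each channel, and the times of its crossings $p_1,\dots,p_n$. The type fixes the threshold $z_k$ crossed at $p_k$ and the direction $\sigma_k=\pm1$. We write $\int dy$ for summation over types and integration over the ordered times.

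Regard the $p_k$ as fixed sites. Let $f(y)$ be the density of $(s(p_1),\dots,s(p_n))$ at $(z_1,\dots,z_n)$. Let $G_y$ be the Gaussian law of $s$ given these values, as defined by linear regression. For $n=0$, take $f=1$ and the unconditional law. Let $\Gamma_y$ be the set of signals whose outputs lie, on each subinterval, in the closure of the recorded voltage interval. Put

$$\Pi=\prod_ks'(p_k),\qquad V_y=1_{\Gamma_y}|\Pi|=1_{\Gamma_y}\prod_k\max\big(\sigma_ks'(p_k),0\big).$$

A signal with no tangencies has record $y$ exactly when it belongs to $\Gamma_y$. The Kac–Rice formula (17) therefore gives, for measurable $\Psi\ge0$,

$$E\,\Psi(Y,s)=\int f(y)\,G_y\{\Psi(y,s)V_y(s)\}\,dy. \tag{8}$$

Thus the law of $s$ given $Y=y$ is $G_y$ weighted by $V_y$ and normalized.

Brascamp and Lieb [11, Theorem 5.1] proved that weighting a finite-dimensional Gaussian law by a log-concave function cannot increase the variance of a linear functional. Impose the constraints defining $\Gamma_y$ at only finitely many rational times. The last expression for $V_y$ then becomes a log-concave function of finitely many jointly Gaussian variables, and their theorem applies. As more times are included these weights decrease to $V_y$, and they are dominated by $|\Pi|$. Hence, for almost every record,

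$$\operatorname{Var}\{s(0)\mid Y=y\}\le\operatorname{Var}_{G_y}s(0). \tag{9}$$

The right side is the error of linear interpolation from the sites $p_k$, computed as though they had been chosen in advance.

## V. DIMENSION PER SECOND

All Hilbert spaces below are real. For a symmetric measurable $U\subset[-W,W]$, let $\mathcal B(U)$ consist of the functions in $L^2(\mathbb R)$ whose Fourier transforms vanish off $U$.

A random set, closed subspace, or bounded operator is called *stationary* if it depends measurably on an underlying stationary process, and a time shift of the process shifts it correspondingly. We use spaces $\ell^2(I)$, where $I$ is a stationary countable set whose elements carry times. The expected number of its elements with time in $[0,1)$ is written $\operatorname{rate}I$ and is assumed finite.

Let $\chi_j$ be multiplication by the indicator of the time interval $[j,j+1)$. For a stationary subspace $M$ of $\mathcal B(U)$ or of $\ell^2(I)$, with orthogonal projection $P_M$, define

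$$\dim M=E\operatorname{tr}(\chi_0P_M\chi_0). \tag{10}$$

Then $\dim\mathcal B(U)=|U|$ and $\dim\ell^2(I)=\operatorname{rate}I$. The codimension of $M'\subset M$ is $\dim M-\dim M'$. The following standard rules are verified in Appendix B.

- **(a)** Dimension is additive on orthogonal sums and continuous along monotone sequences. A subspace of dimension zero is $\{0\}$ with probability one.
- **(b)** For a stationary bounded operator $L$ on $M$, $\dim M=\dim\ker L+\dim\overline{LM}$.
- **(c)** If $M,M'\subset X$, the codimension of $M\cap M'$ in $M$ is at most that of $M'$ in $X$.
- **(d)** If $M_n\subset M$ have summable codimensions, then with probability one $P_{M_n}v\to v$ for all $v\in M$.

## VI. INDEPENDENCE OF THE CROSSINGS

Let $K$ be the space of $h\in\mathcal B(\Omega)$ such that $h(p)=0$ at every crossing $p$ of $s$.

**Theorem 3.** *Under the assumptions of Theorem 2, $\dim K=\Delta$.*

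For the plain quantizer this says that each crossing removes one degree of freedom until none is left. We prove it by perturbing the signal and differentiating a supposed linear relation among the crossings.

Let $\eta$ run through $1,\frac12,\frac13,\dots$. Call a crossing $p$ *$\eta$-steep* if $|s'(p+u)|\ge\eta$ for $|u|\le\eta$. Every crossing is $\eta$-steep for small $\eta$. Two such crossings of the same threshold in the same channel are more than $\eta$ apart. Sobolev's inequality on intervals of length two, together with the band limitation, gives

$$\sum_{p\ \eta\text{-steep}}\ \sup_{|u|\le1}|h^{(j)}(p+u)|^2\le C_{\eta,j}\|h\|^2,\qquad h\in\mathcal B(\Omega). \tag{11}$$

For any set $A$ of channels, restrict the functions of $\mathcal B(\Omega_A)$ to the $\eta$-steep crossings in those channels. By (b), the kernel has dimension at least $|\Omega_A|-R_A$. As $\eta\to0$ the kernels decrease to a subspace of $K$. Hence $\dim K\ge\Delta$.

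For the reverse inequality, let $A$ be the set of channels in which some member of $K$ has a nonzero output. By ergodicity $A$ is nonrandom. We have $K\subset\mathcal B(\Omega_A)$, and within this space only the crossings in the channels of $A$ impose conditions. It suffices to prove

$$\dim K=|\Omega_A|-R_A. \tag{12}$$

This is immediate if $A$ is empty. Otherwise write $\mathcal B=\mathcal B(\Omega_A)$, and let $\Lambda$ be the set of crossings in the channels of $A$.

For $p\in\Lambda$ let $\mu(p)$ be the least order of vanishing at $p$ among the members of $K$. By analyticity and the choice of $A$, $1\le\mu(p)<\infty$. Let $\Lambda_\eta$ consist of the $\eta$-steep $p\in\Lambda$ with $\mu(p)\le1/\eta$, and put

$$I_\eta=\{(p,j):p\in\Lambda_\eta,\ 0\le j<\mu(p)\}.$$

A *relation* is a sequence $c\in\ell^2(I_\eta)$ such that

$$\sum c(p,j)\,g^{(j)}(p)=0\qquad\text{for all }g\in\mathcal B.$$

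It is *plain* if it involves only $j=0$. By (11) the relations form a closed space $Z_\eta$, and the plain ones a closed subspace $Z^0_\eta\subset\ell^2(\Lambda_\eta)$. Let $K_\eta$ consist of the members of $\mathcal B$ vanishing on $\Lambda_\eta$, so that $K_\eta$ decreases to $K$.

Each space of relations is the orthogonal complement of the range of an evaluation map. The kernel of that map is $K_\eta$ in the plain case and contains $K$ in the other. So (b) gives

$$\begin{aligned}\dim Z^0_\eta&=\operatorname{rate}\Lambda_\eta-|\Omega_A|+\dim K_\eta,\\ \dim Z_\eta&\ge\operatorname{rate}I_\eta-|\Omega_A|+\dim K.\end{aligned} \tag{13}$$

Equation (12) will follow on letting $\eta\to0$, once we show that $Z^0_\eta=\{0\}$. Each of the next four lemmas holds with probability one.

**Lemma 1.** *No nonzero plain relation has finite support.*

*Proof.* Fix channels $a_1,\dots,a_n\in A$, with repetitions allowed. The Gram determinant of the functions $H_{a_k}(\lambda)e^{2\pi i\lambda t_k}$ on $\Omega_A$ is real analytic in $(t_1,\dots,t_n)$. As the times separate it tends, by the Riemann–Lebesgue lemma, to $\prod_k\int_{\Omega_A}|H_{a_k}|^2$. This is positive by the choice of $A$. The determinant therefore vanishes only on a set of Lebesgue measure zero. By (17), with probability one no $n$ distinct crossings have their times in that set. ∎

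**Lemma 2.** *If $c\in Z_\eta$ and $h\in K$, then*

$$u(p)=c\big(p,\mu(p)-1\big)\,\frac{h^{(\mu(p))}(p)}{s'(p)},\qquad p\in\Lambda_\eta, \tag{14}$$

*is a plain relation.*

*Proof.* Let $\tilde s$ be an independent copy of $s$, and put

$$s_\varepsilon=s\cos\varepsilon+\tilde s\sin\varepsilon,\qquad D(p)=\tilde s(p)/s'(p).$$

Stationarity now refers to the pair $(s,\tilde s)$. The process $s_\varepsilon$ has the law of $s$ and converges to $s$ pathwise. By Lusin's theorem, $F(s_\varepsilon)\to F(s)$ in probability for every measurable $F$ with values in a separable metric space.

Call $p\in\Lambda$ *good for $\varepsilon$* if $s_\varepsilon$ has a crossing $p+v$ such that

- $|v+\varepsilon D(p)|\le\varepsilon^{3/2}$, and
- the order $\mu$ of $p+v$, computed for $s_\varepsilon$, is at least $\mu(p)$.

We first show that the rate of the remaining crossings tends to zero. By the implicit function theorem, for small $\varepsilon$ the crossings of $s_\varepsilon$ in $[0,1)$ are those of $s$, displaced by $-\varepsilon D(p)+O(\varepsilon^2)$. The list of their orders $\mu$, taken channel by channel in time order, has countably many possible values. It therefore agrees with the list for $s$ with probability tending to one. Since the number of crossings in $[0,1)$ is integrable, the assertion follows.

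Choose $\varepsilon_n\downarrow0$ so that these rates are summable. Passing to a subsequence, we may also assume that $P_{K(s_{\varepsilon_n})}\to P_K$ strongly with probability one. For this, apply the convergence in probability to the images of a countable dense set of vectors.

For an integer $L$, let $Z^{(L)}$ consist of the members of $Z_\eta$ supported where $|D(p)|\le L$. By (c) and (d), each $c\in Z^{(L)}$ is a limit of relations $c_n\in Z^{(L)}$ supported on crossings good for $\varepsilon_n$. Each $h\in K$ is a limit of functions $h_n\in K(s_{\varepsilon_n})\subset\mathcal B$.

On the support of $c_n$ we have $h_n^{(j)}(p+v)=0$. Taylor's formula gives there

$$h_n^{(j)}(p)/\varepsilon_n=D(p)\,h_n^{(j+1)}(p)+e_n(p,j),$$

where $\|e_n\|_{\ell^2}=O(\varepsilon_n^{1/2})$ by (11). Multiply by $c_n(p,j)$ and sum. The left side gives zero because $c_n$ is a relation. Since $|D|\le L$ on all the supports, we may pass to the limit:

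$$\sum c(p,j)\,D(p)\,h^{(j+1)}(p)=0,\qquad c\in Z^{(L)},\ h\in K. \tag{15}$$

By (a) and (c), the union of the $Z^{(L)}$ is dense in $Z_\eta$.

Now fix an $s$ for which these conclusions hold for almost every $\tilde s$, and fix $c\in Z_\eta$ and $h\in K$. The sequence $D(p)h^{(j+1)}(p)$ belongs to $\ell^2(I_\eta)$ for almost every $\tilde s$, since its squared norm has finite expectation by (11). So (15) extends to this $c$. Only the terms with $j=\mu(p)-1$ contribute, and we obtain

$$\sum_pu(p)\,\tilde s(p)=0\qquad\text{for almost every }\tilde s.$$

The sequence $u$ is summable, being a product of two square-summable sequences. The variance of the last sum is therefore

$$\int\Big|\sum_{p=(a,t)}u(p)H_a(\lambda)e^{2\pi i\lambda t}\Big|^2w(\lambda)\,d\lambda.$$

It follows that the inner sum vanishes almost everywhere on $\Omega$. Integrating it against $\hat g$ gives $\sum u(p)g(p)=0$ for every $g\in\mathcal B$. ∎

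**Lemma 3.** *A plain relation vanishes at every $p$ with $\mu(p)=1$.*

*Proof.* Take $c\in Z^0_\eta$ and $h\in K$, and put $\varphi(p)=h'(p)/s'(p)$. This sequence is square summable on $\Lambda_\eta$ and vanishes where $\mu\ge2$. Lemma 2 says that $c\varphi$ is a plain relation. By repetition, so is every $c\varphi^k$.

Suppose $c\varphi\ne0$. The maximum $\theta>0$ of $|\varphi|$ on the support of $c$ is attained at finitely many points. The relations $c\,(\varphi/\theta)^{2k}$ converge in $\ell^2$ to the restriction of $c$ to those points. This contradicts Lemma 1.

Hence $c(p)h'(p)=0$ for all $h\in K$. If $\mu(p)=1$, some $h\in K$ has $h'(p)\ne0$. ∎

**Lemma 4.** *$\mu(p)=1$ for every $p\in\Lambda$.*

*Proof.* Let $I^+_\eta$ be the part of $I_\eta$ with $j\ge1$. Let $X_\eta\subset\ell^2(I^+_\eta)$ be the closure of the set of restrictions of relations to $I^+_\eta$. The restriction map has kernel $Z^0_\eta$. By (b) and (13), the codimension of $X_\eta$ is at most $\dim K_\eta-\dim K$, which tends to zero.

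For $d\in\ell^2(I^+_\eta)$ and $h\in K$, define $\Theta_hd$ by (14), with $d$ for $c$, where $\mu\ge2$, and set it to zero elsewhere. This is a bounded operation on $d$. If $d$ is the restriction of a relation $c$, the sequence (14) is a plain relation by Lemma 2. It vanishes where $\mu=1$ by Lemma 3, so it equals $\Theta_hd$. Therefore $\Theta_hX_\eta\subset Z^0_\eta$.

Fix $\eta_0$. By (c), the codimension of $X_\eta\cap\ell^2(I^+_{\eta_0})$ in $\ell^2(I^+_{\eta_0})$ tends to zero with $\eta$. The map $\Theta_h$ sends each of these intersections to plain relations supported on $\Lambda_{\eta_0}$, that is, into the closed space $Z^0_{\eta_0}$. By (d), applied along a subsequence, it sends all of $\ell^2(I^+_{\eta_0})$ there.

Suppose some $p\in\Lambda_{\eta_0}$ has $\mu(p)\ge2$. Take for $d$ the unit vector at $(p,\mu(p)-1)$. Then $\Theta_hd$ is a plain relation supported at $p$, and it is zero by Lemma 1. Thus $h^{(\mu(p))}(p)=0$ for every $h\in K$, contrary to the definition of $\mu(p)$. ∎

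Lemmas 3 and 4 give $Z^0_\eta=\{0\}$. This proves (12) and Theorem 3.

## VII. THE UPPER BOUND

For $p=(a,t)$, let $k_p\in\mathcal B(\Omega)$ have Fourier transform $\sqrt w\,\overline{H_a}\,e^{-2\pi i\lambda t}$. Let $k_0$ have Fourier transform $\sqrt w$. The inner products of these functions are the covariances of the variables $s(p)$ and $s(0)$. The right side of (9) is thus the squared distance from $k_0$ to the span of the $k_p$ at the recorded crossings.

Let $M$ be the orthogonal complement in $\mathcal B(\Omega)$ of the $k_p$ at all crossings in all channels. Averaging (9) and letting $J$ increase to the whole line gives

$$N\le E\|P_Mk_0\|^2.$$

Multiplication of Fourier transforms by $\sqrt w$ maps $M\cap\mathcal B(\{0<w\le L\})$ boundedly and injectively into $K$. By (b), (c), and Theorem 3,

$$\dim M\le\Delta+|\{w>L\}|.$$

Letting $L\to\infty$ gives $\dim M\le\Delta$.

The operator $E\{P_M\}$ commutes with translations and lies between zero and the identity. It is therefore a Fourier multiplier $\kappa(\lambda)$ with $0\le\kappa\le1$, and (10) gives $\int\kappa=\dim M$. Hence

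$$N\le\int\kappa w,\qquad 0\le\kappa\le1,\qquad\int\kappa\le\Delta.$$

Under these constraints the integral is largest when $\kappa$ is the indicator of a set on which $w$ is largest. This proves (7). In particular, $N=0$ when $\Delta=0$.

## VIII. TOO FEW CROSSINGS

Suppose that $R_A<|\Omega_A|$ for some set $A$ of channels, and suppose for contradiction that $N=0$. Choose $b>0$ and a symmetric set $U\subset\Omega_A$ such that $w\ge b$ on $U$ and $|U|>R_A$. Choose $r$ and $d$ with

$$R_A<r<r+d<|U|.$$

Take $J=(0,T)$ and put $\bar s_Y(t)=E\{s(t)\mid Y\}$. By martingale convergence, the error in estimating $s(0)$ from the labels in $(-\ell,\ell)$ tends to zero as $\ell\to\infty$. By stationarity, $E\int_J(s-\bar s_Y)^2=o(T)$.

Let $n_A$ be the number of crossings in $J$ in the channels of $A$. For each $\delta>0$, the ergodic theorem and Markov's inequality show that the event

$$\mathcal E=\Big\{n_A\le rT,\ \int_J(s-\bar s_Y)^2\le\delta T\Big\}$$

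has probability tending to one. We show from (8) that for small $\delta$ its probability tends to zero.

First consider the projection onto $\mathcal B(U)$, compressed to $L^2(J)$. Its eigenvalues $\theta_j$ lie in $[0,1]$. Writing $\rho(v)=\int_Ue^{2\pi i\lambda v}d\lambda$, we have

$$\sum\theta_j=|U|T,\qquad\sum\theta_j^2=\int_{-T}^T(T-|v|)\rho(v)^2\,dv=|U|T-o(T).$$

Thus $\sum\theta_j(1-\theta_j)=o(T)$, and the eigenvalues below $\frac12$ have sum $o(T)$. At least $|U|T-o(T)$ eigenvalues are therefore $\frac12$ or more. The covariance operator on $L^2(J)$ of the part of $s$ with frequencies in $\Omega_A$ has at least that many eigenvalues of size $b/2$ or more.

The rest of $s$ is independent of this part and determines every channel outside $A$. Conditioning on the rest, and on $n_A$ values in the channels of $A$, lowers the operator just described by one of rank at most $n_A$. The law $G_y$ conditions on less, so its covariance is at least as large. For large $T$ and every record with $n_A\le rT$, that covariance has at least $q=\lceil dT\rceil$ eigenvalues of size $b/2$ or more.

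The projection of $G_y$ on the corresponding $q$ eigenvectors has density at most $(\pi b)^{-q/2}$. A ball of radius $\sqrt{\delta T}$ in $\mathbb R^q$ has volume at most $(2\pi e\delta T/q)^{q/2}$. For $2e\delta<bd$ it follows that

$$G_y\Big\{\int_J(s-\bar s_y)^2\le\delta T\Big\}\le\beta,\qquad\beta=\Big(\frac{2e\delta}{bd}\Big)^{dT/2}. \tag{16}$$

Under $G_y$, the product $\Pi$ is a polynomial of degree at most $n$ in Gaussian variables. Such a polynomial satisfies $\|\Pi\|_4\le3^{n/2}\|\Pi\|_2$ [12, Ch. 5]. Hölder's inequality $\|\Pi\|_2\le\|\Pi\|_1^{1/3}\|\Pi\|_4^{2/3}$ then gives $\|\Pi\|_2\le3^n\|\Pi\|_1$. Using $V_y\le|\Pi|$, Schwarz's inequality, and (16) in (8), we find

$$P\{\mathcal E\}\le\beta^{1/2}\int3^nf(y)\,G_y\{|\Pi|\}\,dy.$$

A record is determined by its crossings, their thresholds, and the initial label in each channel. By (17), the last integral is at most a constant times the expected sum of $3^{\#F}$ over all sets $F$ of crossings in $J$. This sum is $4^{n_T}$, where $n_T$ is the total number of crossings in $J$. By (18),

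$$P\{\mathcal E\}\le Ce^{CT}\Big(\frac{2e\delta}{bd}\Big)^{dT/4},$$

with $C$ independent of $\delta$ and $T$. For small $\delta$ the right side tends to zero. This contradiction completes the proof of Theorems 1 and 2. ∎

## IX. EXAMPLES

Let $R_0$ be the rate of zero crossings. Two intervals suffice for $N=0$ exactly when $R_0\ge B$. With $\nu\ge3$ intervals, the rate (2) can approach $(\nu-1)R_0$ but cannot attain it. So when $R_0<B$, the least number of intervals permitting $N=0$ is $\lfloor B/R_0\rfloor+2$.

For a flat spectrum on $[-W,W]$ with $S=1$,

$$\frac RB=\frac1{\sqrt3}\sum_\alpha e^{-x_\alpha^2/2},\qquad N\le\max\Big(1-\frac RB,\,0\Big).$$

Two intervals never suffice. Three intervals with thresholds $\pm x$ suffice exactly when $0<x\le\sqrt{\ln(4/3)}\approx0.5364$. Table I applies the criterion to the least-squares thresholds of Lloyd [1] and, for $\nu=3$, of Max [13].

**TABLE I. Flat low-pass spectrum, least-squares thresholds**

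| $\nu$ | Thresholds | Noise at Nyquist rate | $R/B$ | Limiting noise $N$ |
|---|---|---|---|---|
| 2 | 0 | 0.3634 | 0.577 | positive |
| 3 | ±0.6120 | 0.1902 | 0.957 | positive, at most 0.043 |
| 4 | 0, ±0.9816 | 0.1175 | 1.291 | 0 |
| 8 | 0, ±0.5006, ±1.0500, ±1.7480 | 0.03455 | 2.512 | 0 |

For a flat spectrum on $W_1\le|\lambda|\le W_2$ and the single threshold zero,

$$B=2(W_2-W_1),\qquad R=2\sqrt{(W_1^2+W_1W_2+W_2^2)/3}.$$

The signs determine the signal if and only if

$$W_2/W_1\le(7+\sqrt{33})/4\approx3.186,$$

or about 1.672 octaves. No unknown scale factor remains, since the receiver knows $S$.

If every filter of a bank is nonzero almost everywhere on $\Omega$, the condition of Theorem 2 reduces to $\sum_aR_a\ge B$. This covers the filters $H_a(\lambda)=\lambda^2e^{-\gamma_a\lambda^2}$ of multiscale edge detection, with distinct $\gamma_a>0$. It also covers derivatives of distinct orders. To check (3) in these cases, note that a dependence extends by analyticity to all real $\lambda$. The exponential sum multiplying the dominant filter would then tend to zero at infinity, which is impossible for a nonzero almost periodic function.

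For flat low-pass noise, the signs of $s$ give $R/B=\sqrt{1/3}$ and the signs of $s'$ give $R/B=\sqrt{3/5}$. Neither waveform determines the signal, but the two together do.

## ACKNOWLEDGMENT

The dimension (10) is that of Murray and von Neumann, in the form used for random operators [14]. Theorem 3 was suggested by the general position theorem for hyperplane sections of an algebraic curve [15, Ch. III], which is its finite-dimensional analog. Conditioning on crossings with a slope weight goes back to Kac and Slepian [16]. The eigenvalue count in Section VIII follows Landau [9].

## APPENDIX A

The $k$th derivative of $s$ or $s_a$ at zero has standard deviation at most $C(2\pi W)^k$. The Taylor series therefore define entire versions of these processes, with $E|s_a(\zeta)|\le Ce^{2\pi W|\zeta|}$ for complex $\zeta$. We regard the signal together with its outputs as one point in the Polish space of tuples of entire functions.

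Two standard facts were used in Section II. A stationary Gaussian process whose spectral measure has no atoms is ergodic [17]. A process with continuously differentiable paths and bounded one-dimensional densities has, with probability one, no tangency to a given level (Bulinskaya's lemma [18, Ch. 1]).

We also need the Kac–Rice formula [18, Ch. 6] with a measurable weight, and include its proof. Fix channels $a_1,\dots,a_n$ and $z\in\mathbb R^n$. Let $t$ range over the vectors for which the sites $p_k=(a_k,t_k)$ are distinct, and write $s(\mathbf p)=(s(p_k))_k$. By (3) this vector has a density $f_t$. Let $G_{t,z}$ be the regression law of $s$ given $s(\mathbf p)=z$. Then, for measurable $\Phi\ge0$,

$$E\sum_{t:\,s(\mathbf p)=z}\Phi(t,s)=\int f_t(z)\,G_{t,z}\{\Phi(t,s)|\Pi|\}\,dt. \tag{17}$$

It suffices to treat $\Phi$ supported near a given $t^0$. Orthonormalize the variables $s(p_k^0)$ to obtain a standard Gaussian vector $\xi$, with density $\phi$. Write $s=s^\perp+\sum_l\xi_lg_l$, with $g_l$ nonrandom and $s^\perp$ independent of $\xi$. The matrix $Q(t)=(g_l(p_k))_{k,l}$ is invertible near $t^0$. There $s(\mathbf p)=z$ is equivalent to

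$$\xi=\Xi(t):=Q(t)^{-1}\big(z-s^\perp(\mathbf p)\big).$$

Differentiation gives $|\det\Xi'(t)|=|\Pi|/|\det Q(t)|$, where $\Pi$ is evaluated at the signal $s^*=s^\perp+\sum_l\Xi_l(t)g_l$. By the area formula for fixed $s^\perp$, the left side of (17) equals

$$\int E\{\Phi(t,s^*)\,|\Pi|\,\phi(\Xi(t))\}\,|\det Q(t)|^{-1}dt.$$

It remains to check that $E\{\Psi(s^*)\phi(\Xi(t))\}/|\det Q(t)|=f_t(z)G_{t,z}\{\Psi\}$. For bounded continuous $\Psi$, both sides are continuous in $z$. Both integrate against a test function $\psi(z)$ to give $E\{\Psi(s)\psi(s(\mathbf p))\}$. They therefore agree for every $z$, and so define the same measure in $s$. This proves (17).

Finally, let $n$ count the crossings of one threshold $x$ by one output $s_a$ in $(0,T)$. Jensen's formula on the circle $|\zeta|=LT$, with $L>1$, gives

$$L^n\le\frac1{|s_a(0)-x|}\cdot\frac1{2\pi}\int_0^{2\pi}|s_a(LTe^{i\theta})-x|\,d\theta.$$

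Take cube roots and apply Hölder's inequality with exponents $3/2$ and $3$. Since $E|s_a(0)-x|^{-1/2}$ is finite, $E\,L^{n/3}\le Ce^{2\pi WLT/3}$. Here $L$ is arbitrary, so a further application of Hölder's inequality over the finitely many thresholds gives

$$E\,4^{n_T}\le Ce^{CT}. \tag{18}$$

## APPENDIX B

The subspaces in the text arise from countable families of measurable vectors by closed spans and orthogonal complements. Their projections are measurable by the Gram–Schmidt process.

Let $\|\cdot\|_{\rm HS}$ be the Hilbert–Schmidt norm. Stationarity gives $\dim M=E\|P_M\chi_j\|_{\rm HS}^2$ for every $j$. Additivity is clear from (10), and continuity follows by dominated convergence. If $\dim M=0$, then $P_M\chi_j=0$ for all $j$, so $M=\{0\}$. This is (a).

For (b), let $V$ be the partial isometry in the polar decomposition of $L$. It is stationary, with initial space $M\ominus\ker L$ and final space $\overline{LM}$. These spaces have dimensions

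$$\sum_jE\|\chi_jV\chi_0\|_{\rm HS}^2\qquad\text{and}\qquad\sum_jE\|\chi_0V\chi_{-j}\|_{\rm HS}^2,$$

and the two sums agree term by term by stationarity.

Rule (c) is (b) applied to the orthogonal projection of $M$ into $X\ominus M'$.

For (d), the sum $\sum_n\|(P_M-P_{M_n})\chi_j\|_{\rm HS}^2$ has finite expectation for each $j$. With probability one, therefore, $P_M-P_{M_n}$ tends to zero on every vector of bounded time support. Such vectors are dense in $L^2(\mathbb R)$ and in $\ell^2(I)$, and the operators have norm at most one, so the convergence holds for all vectors.
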